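# LEARNING DENSE DAGS WITH RATIONAL WEIGHTS FROM LOGARITHMICALLY MANY HIGH-PRECISION SAMPLES WITH FEW ROOT CAUSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study learning a directed acyclic graph (DAG) on $d$ nodes from a linear structural equation model (SEM) with few root causes. We show that every DAG with $b$-bit rational weights, whatever its in-degree, can be recovered exactly in polynomial time from $O(\log d)$ samples. This holds if the root causes occur independently at a constant rate, their values have bounded conditional densities, and the data are accurate to order $d(d+b)$ bits. If the rate is small relative to the number of hidden causes per node, we also recover the mixing matrix of a DAG with hidden nodes. We then show that high precision is needed. For weights on a grid and sufficiently small Gaussian noise, we determine the optimal trade-off between samples and precision up to constants. For dense DAGs with weights in $\{-1,0,1\}$ and $\Theta(\log d)$ samples, order $d/\log d$ bits are statistically necessary and sufficient, and our method uses $O(d^2)$ bits. Lowering the exponent 2 in polynomial time would solve low-density random subset sum in quasi-polynomial time.

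## 1 INTRODUCTION

Data on a DAG have few root causes if, in every sample, most nodes are determined by their parents and only the rest inject new values. This is sparsity in the causal Fourier basis of Seifert et al. (2022). It was proposed for DAG learning by Anonymous (n.d.) and Misiakos et al. (2023), who prove that the true DAG minimizes the number of root causes, given exponentially many noise-free samples. Their work raises a basic question: does this assumption allow learning that is impossible with ordinary SEM data?

The benchmark is the in-degree $s$. Under the usual regularity conditions, linear SEMs need order $s\log(d/s)$ samples (Gao et al., 2022; Oh et al., 2025). Even without noise, $s$ real weights require $s$ equations. We show that few root causes remove this barrier when the weights have finitely many digits. A single accurate sample then reveals the span of all the structural equations that it obeys.

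**Contributions.** We prove the following results.

- For rational weights, continuous root cause values and exponentially small noise, a polynomial-time algorithm recovers every DAG under a necessary and sufficient condition on the root cause locations. Random locations at a constant rate satisfy it after $O(\log d)$ samples. No faithfulness, bound on the condition number, or independence of the values is needed.
- With polynomially more bits, the method handles hidden nodes. It recovers the mixing matrix up to scaling and permutation if each observed node has fewer than $K$ hidden causes and the root cause rate is at most $1/(12K^2)$.
- For $b$-bit grid weights, a fixed rate and sufficiently small Gaussian noise of level $2^{-P}$, the minimax sample size is of order $\log d+s(b+\log(2d/s))/P$.
- With $O(\log d)$ samples, the exponent of our precision $O(d^2)$ is optimal for polynomial time, unless low-density random subset sum has a quasi-polynomial algorithm.

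**Prior work.** Our first step applies lattice reduction (Lenstra et al., 1982) to find integer relations (Håstad et al., 1989), with an analysis in the style of Lagarias & Odlyzko (1985) and Frieze (1986). The closest result is by Gamarnik & Zadik (2018), who recover a rational regression vector from one sample. In our problem the causal order is unknown, the variables are exactly dependent, and an unknown set of equations fails in each sample. A sample therefore yields a subspace rather than an equation.

Intersecting such subspaces is an idea from dictionary learning (Hillar & Sommer, 2015; Novikov & White, 2023). Those works, like Spielman et al. (2012), use at least as many samples as there are atoms. Our condition on the locations is known from experiment design with known targets (Hyttinen et al., 2013), and a population version appears in Xu et al. (2024).

## 2 MOTIVATION

Consider a DAG on $[d]=\{1,\dots,d\}$, $d\ge2$, with weighted adjacency matrix $\mathbf A=(a_{ij})$. In the proofs we sort the nodes topologically, but no algorithm is given this order. We write $\log$ for the binary logarithm.

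**Linear SEM with few root causes.** Let $\mathbf F=(\mathbf I-\mathbf A)^{-1}=\mathbf I+\mathbf A+\dots+\mathbf A^{d-1}$. Its rows $\mathbf f_1,\dots,\mathbf f_d$ form the causal Fourier basis. The data $\mathbf X\in\mathbb R^{n\times d}$ are

$$\mathbf X=(\mathbf C+\mathbf N_f)\mathbf F+\mathbf N_s, \tag{1}$$

where $\mathbf C$ holds the root causes and $\mathbf N_f,\mathbf N_s$ are noise. The data have *precision* $P$ if all noise entries are at most $2^{-P}$ in absolute value. The noise may otherwise be adversarial.

The DAG has *$b$-bit weights* if, for some positive integer $Q\le2^b$, the matrix $Q\mathbf A$ has integer entries of absolute value at most $2^b$.

**Locations and values.** Let $S_r\subseteq[d]$ be the support of the $r$-th row $\mathbf c_r$ of $\mathbf C$. We call the nodes of $S_r$ *active* in sample $r$ and put $R_i=\{r:i\in S_r\}$. The supports are *separating* if $R_i\not\subseteq R_j$ for all $i\ne j$. They are *random with rate* $p\in(0,1)$ if the events $i\in S_r$ are independent and have probability $p$.

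The values are *$\rho$-spread*, for $\rho\ge1$, if conditionally on the supports

$$\mathbb P(|\mathbf c_r\cdot\mathbf z|\le t)\le\frac{2\rho t}{\max_{i\in S_r}|z_i|} \tag{2}$$

for all $r$, all $t>0$ and all $\mathbf z$ that do not vanish on $S_r$. This holds if each active value has density at most $\rho$ given the rest of its row. The values may be dependent within and across samples. Independent uniform values on $[0,1]$, as in Misiakos et al. (2023), have $\rho=1$.

**The subspace of a sample.** Without noise, sample $r$ lies in

$$U_r=\operatorname{span}\{\mathbf f_i:i\in S_r\}=\{\mathbf x:(\mathbf x-\mathbf x\mathbf A)_j=0\text{ for all }j\notin S_r\}. \tag{3}$$

The earlier proof waits until supports repeat often enough for the samples to span these subspaces, which takes exponentially many samples. We obtain $U_r$ from one of its points.

**Example.** Take the Fibonacci recurrence used by Anonymous (n.d.) on four nodes, with root causes $\sqrt2$ and $\sqrt3$ at the first two. The sample is $(1.4142\ldots,\,1.7320\ldots,\,3.1462\ldots,\,4.8783\ldots)$. Its real linear relations form a three-dimensional space. Its integer relations are exactly the combinations of $x_3=x_1+x_2$ and $x_4=x_2+x_3$, which are the equations in (3).

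## 3 OUR METHOD

**Theoretical guarantees.** Below, $\kappa$ is an absolute constant and $\epsilon\in(0,1)$. The algorithms are deterministic and are given $d,b,\rho,\epsilon$. Polynomial time means polynomial in $d$, $b$, $\log(\rho/\epsilon)$ and the bit length of the rounded data.

**Theorem 3.1.** *Let $\mathbf A$ be any DAG with $b$-bit weights. Suppose that the supports are separating, the values are $\rho$-spread, and the data have precision*

$$P\ge\kappa\big(d(d+b)+\log(n\rho/\epsilon)\big).$$

*Then the algorithm below runs in polynomial time and returns $\mathbf A$ with probability at least $1-\epsilon$. Random supports with rate $p$ are separating with probability at least $1-\epsilon$ once*

$$n\ge\frac{\ln(d^2/\epsilon)}{p(1-p)}.$$

*Conversely, for any supports that are not separating, no estimator has this guarantee with $\epsilon<1/2$, even without noise.*

Next, suppose that only the columns of $\mathbf X$ in a set $V_o\subseteq[d]$ are observed. Let $\mathbf g_i$ be the restriction of $\mathbf f_i$ to $V_o$. These vectors are the rows of the mixing matrix. A hidden node is a *hidden cause* of $j\in V_o$ if it has a directed path to $j$ on which only $j$ is observed. A hidden node may have any number of children.

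**Theorem 3.2.** *Let $\mathbf A$ have $b$-bit weights, and let every observed node have fewer than $K$ hidden causes. Suppose that the supports are random with known rate $p\le1/(12K^2)$, the values are $\rho$-spread, and*

$$n=\Big\lceil\frac{100}{p}\ln\frac{d}{p\epsilon}\Big\rceil,\qquad P\ge\kappa\big((b+1)d^3+\log(n\rho/\epsilon)\big).$$

*Then an algorithm returns exactly the set of lines $\{\mathbb R\mathbf g_i:\mathbf g_i\ne\mathbf 0\}$ with probability at least $1-\epsilon$. Its running time is polynomial in the quantities above and $1/\epsilon$, with an exponent independent of $K$ and $p$.*

**The algorithm.** Put $M=d2^b$ and

$$M'=2^dM,\qquad\Lambda=\big\lceil(4\rho n/\epsilon)\,2^{bd}(3M')^{d+1}\big\rceil. \tag{4}$$

1. *Relations.* Round row $r$ of $\mathbf X$ to a rational vector $\mathbf y_r$ within distance $1/(2\Lambda)$. Compute an LLL-reduced basis of the lattice $\{(\mathbf w,\Lambda\,\mathbf y_r\cdot\mathbf w):\mathbf w\text{ integer}\}$. Take as $U_r$ the orthogonal complement of the parts $\mathbf w$ of the basis vectors of length at most $M'$.
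2. *Fourier basis.* Start with $W=\{\mathbf 0\}$ and repeat the following $d$ times. Set $Y=\mathbb R^d$. For $r=1,\dots,n$, replace $Y$ by $Y\cap U_r$ whenever $Y\cap U_r\not\subseteq W$. Output $Y$ and replace $W$ by $W+Y$.
3. *DAG.* Stack generators of the $d$ output lines as rows. Permute the rows so that the diagonal has no zero, and scale the diagonal to one. Call the result $\widehat{\mathbf F}$ and return $\mathbf I-\widehat{\mathbf F}^{-1}$.

**Handling interventions.** Theorem 3.1 also holds if, in each sample, an unknown subset of $S_r$ is cut off from its parents. Here (2) is required conditionally on these subsets too. Sample $r$ is then generated by a matrix $\mathbf A_r$ that has $b$-bit weights and agrees with $\mathbf A$ in all columns outside $S_r$. By (3), its subspace is still $U_r$. Step 1 is analyzed one sample at a time, so the proof is unchanged.

**Handling hidden nodes.** For Theorem 3.2, run Step 1 on the observed columns, with $M=d\cdot d!\cdot2^{(b+1)d^2}$ and with $\epsilon/2$ in place of $\epsilon$. Put

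$$L=\ln\frac d{p\epsilon},\qquad k=\Big\lceil\frac{4L}{\ln(1/p)}\Big\rceil,\qquad n_1=\lceil8L/p\rceil. \tag{5}$$

A *candidate* is a line that is the intersection of $k$ of the first $n_1$ subspaces. Return the candidates that lie in at least a fraction $p/2$ of the remaining subspaces.

These lines are the target of overcomplete independent component analysis in latent-variable causal discovery (Hoyer et al., 2008; Salehkaleybar et al., 2020), and they can be used in the same way. For example, suppose that no total effect along a directed path vanishes, and that no $\mathbf g_h$ with $h$ hidden has the same support as a $\mathbf g_j$ with $j$ observed. Then $\mathbb R\mathbf g_j$ is the unique line of smallest support among those that are nonzero at $j$. This gives all total effects between observed nodes.

## 4 EVALUATION AGAINST LOWER BOUNDS

We now ask how much precision is necessary. We use the *Gaussian model*: the supports are random with a fixed rate $p$, the values are independent and uniform on $[0,1]$, and $\mathbf N_s=\mathbf 0$. The entries of $\mathbf N_f$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\mathbf C$, where $\sigma=2^{-P}$ for a positive integer $P$.

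**Samples versus precision.** For $1\le s<d$, let $\mathcal D(d,s,b)$ be the set of DAGs with in-degree at most $s$ and weights in $2^{-b}\mathbb Z\cap[-1,1]$. Let $n^*$ be the least $n$ for which some estimator recovers each of them with probability at least $2/3$.

**Theorem 4.1.** *For every $p\in(0,1)$ there is a constant $\kappa_p$ such that, in the Gaussian model with $d\ge\kappa_p$ and $P\ge\kappa_p(1+b+\log s)$,*

$$n^*=\Theta\Big(\log d+\frac{s\,(b+\log(2d/s))}{P}\Big),$$

*with constants depending only on $p$. The rate is attained by minimizing, over $\mathbf A'\in\mathcal D(d,s,b)$, the number of entries of $\mathbf X-\mathbf X\mathbf A'$ that exceed $\sqrt\sigma$ in absolute value.*

**Time versus precision.** In *random subset sum* with $m$ numbers of $\ell$ bits, we are given independent uniform $\alpha_1,\dots,\alpha_m\in\{0,\dots,2^\ell-1\}$ and $t=\sum_i\theta_i\alpha_i$, where $\theta\in\{0,1\}^m$ is fixed and unknown. The task is to find a subset with sum $t$. At low density, the known polynomial-time algorithms need $\ell\ge m^{2-o(1)}$ (Lagarias & Odlyzko, 1985; Joux & Węgrzycki, 2024). To our knowledge, no quasi-polynomial algorithm is known for $\ell=m^{2-\delta}$ with any fixed $\delta\in(0,1)$.

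**Theorem 4.2.** *Suppose that an algorithm with running time $T$ recovers every DAG on $d$ nodes with weights in $\{0,1\}$ from $n$ samples of the Gaussian model, with probability at least $2/3$. Put*

$$q=\lceil\ln(100nd)/p\rceil,\qquad m=\lfloor(d-1)/q\rfloor,\qquad\lambda=P+\lceil\log(100nd)\rceil.$$

*Then random subset sum with $m$ numbers of $\ell\ge n\lambda$ bits can be solved with probability at least $1/2$ in time $(nd)^{O(n)}\operatorname{poly}(T,\ell)$.*

For all DAGs with weights in $\{-1,0,1\}$, and $n=\lceil c\log d\rceil$ with $c$ a large constant depending on $p$, the theorems give Table 1. The last row uses that all noise entries are at most $10\sigma\sqrt{nd}$ with probability at least $0.99$.

Table 1: Learning dense DAGs from $\Theta(\log d)$ samples in the Gaussian model.

| Bits $P$ | Exact recovery | Reason |
|---|---|---|
| $o(d/\log d)$ | Impossible | Proposition C.2 |
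| at least $d/\log d$ | Possible by exhaustive search | Theorem 4.1 |
| at most $d^{2-\delta}$ | Polynomial time would solve subset sum with $m^{2-\delta/2}$ bits in time $m^{O(\log m)}$ | Theorem 4.2 |
| at least a large constant times $d^2$ | Possible in polynomial time | Theorem 3.1 |

## 5 CONCLUSION

With few root causes and weights of bounded bit length, accuracy can replace sample size until only a logarithmic number of samples remains, even for complete DAGs. For grid weights we determined the statistical exchange rate. For $O(\log d)$ samples we found the exponent of the precision that polynomial time requires, assuming subset sum is hard. Our efficient method needs far more precision than gene expression data offer. Theorem 4.1 shows that, for dense graphs and so few samples, every method does.

## REFERENCES

Anonymous. Learning gene regulatory networks under few root causes assumption. Manuscript, n.d.

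A. M. Frieze. On the Lagarias–Odlyzko algorithm for the subset sum problem. *SIAM J. Comput.*, 15(2), 1986.

D. Gamarnik and I. Zadik. High dimensional linear regression using lattice basis reduction. *NeurIPS*, 2018.

M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.

J. Håstad, B. Just, J. C. Lagarias, and C. P. Schnorr. Polynomial time algorithms for finding integer relations among real numbers. *SIAM J. Comput.*, 18(5), 1989.

C. J. Hillar and F. T. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inf. Theory*, 61(11), 2015.

P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.*, 49(2), 2008.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Experiment selection for causal discovery. *JMLR*, 14, 2013.

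A. Joux and K. Węgrzycki. Improving Lagarias–Odlyzko algorithm for average-case subset sum: Modular arithmetic approach. *arXiv:2408.16108*, 2024.

J. C. Lagarias and A. M. Odlyzko. Solving low-density subset sum problems. *J. ACM*, 32(1), 1985.

A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 261, 1982.

P. Misiakos, C. Wendler, and M. Püschel. Learning DAGs from data with few root causes. *NeurIPS*, 2023.

A. Novikov and S. White. Dictionary learning for the almost-linear sparsity regime. *arXiv:2210.10855*, 2023.

S. Oh, S. Han, and G. Park. Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, 2025.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 21, 2020.

B. Seifert, C. Wendler, and M. Püschel. Causal Fourier analysis on directed acyclic graphs and posets. *arXiv:2209.07970*, 2022.

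S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

D. A. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

D. Xu, D. Yao, S. Lachapelle, P. Taslakian, J. von Kügelgen, F. Locatello, and S. Magliacane. A sparsity principle for partially observable causal representation learning. *ICML*, 2024.

## A EXACT RECOVERY

We first analyze Step 1 for any observed set $V_o$, with $U_r=\operatorname{span}\{\mathbf g_i:i\in S_r\}$. For $V_o=[d]$ this is (3).

We use the following result of Lenstra et al. (1982, Propositions 1.12 and 1.26). Given a rational lattice of rank $h$, the LLL algorithm computes in polynomial time a basis with this property: if the lattice contains $t$ linearly independent vectors of length at most $R$, then the first $t$ basis vectors have length at most $2^{(h-1)/2}R$.

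**Lemma A.1.** *Let $U\subseteq\mathbb R^{V_o}$ be a subspace such that $U^\perp$ is spanned by integer vectors of length at most $M$. Let $\mathbf x\in U$, and let $\mathbf y$ be rational with $\|\mathbf y-\mathbf x\|\le1/\Lambda$. Suppose that*

$$|\mathbf x\cdot\mathbf w|>2M'/\Lambda\quad\text{for all integer }\mathbf w\notin U^\perp\text{ with }\|\mathbf w\|\le M'. \tag{6}$$

*Then the lattice computation of Step 1, applied to $\mathbf y$, returns $U$.*

*Proof.* If $(\mathbf w,\Lambda\mathbf y\cdot\mathbf w)$ has length at most $M'$, then $\|\mathbf w\|\le M'$ and

$$|\mathbf x\cdot\mathbf w|\le|\mathbf y\cdot\mathbf w|+\|\mathbf w\|/\Lambda\le2M'/\Lambda.$$

By (6), every selected $\mathbf w$ therefore lies in $U^\perp$.

Conversely, $\mathbf w\in U^\perp$ implies $|\Lambda\mathbf y\cdot\mathbf w|\le\|\mathbf w\|$. So the lattice contains $t=\dim U^\perp$ independent vectors of length at most $\sqrt2M$. The first $t$ reduced basis vectors have length at most $2^{d/2}M\le M'$ and are selected. Their parts $\mathbf w$ are independent, because a lattice vector is a linear function of $\mathbf w$. Hence they span $U^\perp$. □

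**Proposition A.2.** *Let the weights have $b$ bits and the values be $\rho$-spread. Suppose that every $U_r^\perp$ is spanned by integer vectors of length at most $M$, and that $P\ge\log(2\Lambda)+(b+3)d$. Then, conditionally on the supports, Step 1 returns all $U_r$ with probability at least $1-\epsilon$.*

*Proof.* An entry of $\mathbf F$ is a sum over at most $2^d$ paths, each with fewer than $d$ edges. Therefore

$$Q^{d-1}\mathbf F\text{ has integer entries of absolute value at most }2^{(b+1)d}. \tag{7}$$

The total noise in a row of (1) thus has length at most

$$\sqrt d\,\big(d\,2^{(b+1)d}+1\big)2^{-P}\le2^{(b+3)d-P}\le1/(2\Lambda).$$

So $\mathbf y_r$ is within $1/\Lambda$ of the noise-free sample $\mathbf x_r=\sum_iC_{ri}\mathbf g_i\in U_r$.

Fix an integer vector $\mathbf w\notin U_r^\perp$ and put $z_i=\mathbf g_i\cdot\mathbf w$, so that $\mathbf x_r\cdot\mathbf w=\mathbf c_r\cdot\mathbf z$. Some $z_i$ with $i\in S_r$ is nonzero, and then $|z_i|\ge2^{-bd}$ by (7). By (2), this $\mathbf w$ violates (6) with probability at most $4\rho2^{bd}M'/\Lambda$.

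There are at most $(3M')^d$ integer vectors of length at most $M'$. By (4), condition (6) fails for sample $r$ with probability at most $\epsilon/n$. Lemma A.1 and a union bound finish the proof. □

**Proposition A.3.** *If all nodes are observed and the supports are separating, then Steps 2 and 3, applied to the subspaces (3), return $\mathbf A$.*

*Proof.* Since the $\mathbf f_i$ form a basis, every $R\subseteq[n]$ satisfies

$$\bigcap_{r\in R}U_r=\operatorname{span}\{\mathbf f_i:R\subseteq R_i\}. \tag{8}$$

Assume inductively that $W$ is spanned by fewer than $d$ of the $\mathbf f_i$. Let $R$ be the set of indices accepted in the next round. The final $Y$ equals (8) and is not contained in $W$. Hence it contains some $\mathbf f_j\notin W$ with $R\subseteq R_j$.

The space $Y$ only shrinks during the round, so it contained $\mathbf f_j$ throughout. For each $r\in R_j$, the intersection $Y\cap U_r$ therefore contained $\mathbf f_j\notin W$, and $r$ was accepted. Thus $R=R_j$. By (8) and separation, $Y=\mathbb R\mathbf f_j$. After $d$ rounds all lines have been found.

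Step 3 is the normalization of Shimizu et al. (2006). If a multiple of $\mathbf f_{\pi(j)}$ is placed in row $j$, a nonzero diagonal forces $\pi(j)\le j$ for all $j$. So $\pi$ is the identity and $\widehat{\mathbf F}=\mathbf F$. □

*Proof of Theorem 3.1.* By (3), $U_r^\perp$ is spanned by the columns $j\notin S_r$ of $Q(\mathbf I-\mathbf A)$. These are integer vectors of length at most $M=d2^b$. Since $\log\Lambda=O(d(d+b)+\log(n\rho/\epsilon))$, Propositions A.2 and A.3 give correctness.

The algorithm makes $n$ calls to LLL, does $O(nd)$ operations on rational subspaces, and computes one bipartite matching and one inverse. Each $Y$ is the common kernel of some vectors from Step 1, and each $W$ is a sum of at most $d$ such spaces. All bit lengths are therefore polynomial.

For random supports, $\mathbb P(R_i\subseteq R_j)=(1-p(1-p))^n$. A union bound over the pairs gives the stated sample size.

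Finally, suppose that $R_i\subseteq R_j$ for some $i\ne j$. Take the empty DAG with independent standard Gaussian values on the supports. The same data arise from the DAG whose only edge is $i\to j$, of weight one, if column $j$ of $\mathbf C$ is replaced by $\mathbf C_{:,j}-\mathbf C_{:,i}$. The supports are almost surely unchanged. In both models $\mathbf c_r\cdot\mathbf z$ is Gaussian with variance at least $\max_{l\in S_r}z_l^2/2$, so both are 1-spread. No estimator succeeds on both with probability above $1/2$. □

## B HIDDEN NODES

With hidden nodes, as few as three distinct lines $\mathbb R\mathbf g_i$ may be linearly dependent. Then (8) fails, and intersections can produce false lines. We control them using the DAG structure.

For $j\in V_o$, let $\Gamma_j$ consist of $j$ and its hidden causes, so $|\Gamma_j|\le K$.

**Lemma B.1.** *There is a basis $(\varphi_j)_{j\in V_o}$ of the linear functionals on $\mathbb R^{V_o}$ such that $\varphi_j(\mathbf g_i)=0$ whenever $i\notin\Gamma_j$.*

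*Proof.* Split $\mathbf x=\mathbf x\mathbf A+\mathbf c$ into observed and hidden blocks, and eliminate the hidden block. This gives

$$\mathbf x_o(\mathbf I-\widetilde{\mathbf A})=\mathbf c_o+\mathbf c_h(\mathbf I-\mathbf A_{hh})^{-1}\mathbf A_{ho},\qquad\widetilde{\mathbf A}=\mathbf A_{oo}+\mathbf A_{oh}(\mathbf I-\mathbf A_{hh})^{-1}\mathbf A_{ho}.$$

The matrix $\widetilde{\mathbf A}$ is strictly upper triangular, so the coordinates $\varphi_j(\mathbf x_o)$ of the left side form a basis. Coordinate $j$ of the right side involves only the $c_i$ with $i\in\Gamma_j$. Taking $\mathbf c$ to be the $i$-th unit vector gives $\mathbf x_o=\mathbf g_i$ and proves the claim. □

**Lemma B.2.** *Let $\mathbf g_i\ne\mathbf 0$. Conditionally on $i$ being active in $k$ given samples, their subspaces intersect exactly in $\mathbb R\mathbf g_i$ with probability at least $1-d(2Kp)^k$.*

*Proof.* Choose $l$ with $\varphi_l(\mathbf g_i)\ne0$. The functionals

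$$\psi_j=\varphi_j-\frac{\varphi_j(\mathbf g_i)}{\varphi_l(\mathbf g_i)}\,\varphi_l,\qquad j\ne l,$$

have common kernel $\mathbb R\mathbf g_i$. The functional $\psi_j$ vanishes on $U_r$ unless a node of $(\Gamma_j\cup\Gamma_l)\setminus\{i\}$ is active in sample $r$. That event has probability at most $2Kp$, independently over $r$. With the stated probability, every $\psi_j$ thus vanishes on at least one of the $k$ subspaces. Their intersection is then contained in $\mathbb R\mathbf g_i$, and it contains $\mathbf g_i$. □

**Lemma B.3.** *If a fixed $\mathbf v\ne\mathbf 0$ is not a multiple of any $\mathbf g_i$, then $\mathbb P(\mathbf v\in U_r)\le\frac32K^2p^2$.*

*Proof.* Choose $j$ with $\varphi_j(\mathbf v)\ne0$. If $\mathbf v\in U_r$, some node of $\Gamma_j$ is active. Two or more are active with probability at most $K^2p^2/2$.

For each $i\in\Gamma_j$ with $\varphi_j(\mathbf g_i)\ne0$, define

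$$\mathbf v_i=\mathbf v-\frac{\varphi_j(\mathbf v)}{\varphi_j(\mathbf g_i)}\,\mathbf g_i\ne\mathbf 0,$$

and fix $j(i)$ with $\varphi_{j(i)}(\mathbf v_i)\ne0$. These choices do not depend on the sample.

Suppose that $\mathbf v\in U_r$ and that $i$ is the only active node of $\Gamma_j$. Apply $\varphi_j$ to an expansion of $\mathbf v$ in the active rows. This shows that $\varphi_j(\mathbf g_i)\ne0$ and that $\mathbf v_i$ is spanned by the active rows other than $i$. Hence some node of $\Gamma_{j(i)}\setminus\{i\}$ is also active. Summing over $i$, this case has probability at most $K\cdot p\cdot Kp$. □

*Proof of Theorem 3.2.* By (7) and Cramer's rule, $U_r^\perp$ is spanned by integer vectors of length at most $M=d\cdot d!\cdot2^{(b+1)d^2}$. So Proposition A.2 applies at the stated precision, and Step 1 fails with probability at most $\epsilon/2$. It remains to analyze the algorithm on the true subspaces.

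Since $p\le1/(12K^2)$ and $L\ge\ln24$, the parameters (5) satisfy

$$k\le2L,\qquad(2Kp)^k\le p^{k/2}\le e^{-2L},\qquad\binom{n_1}{k}\le p^{-k}(1+p)^{n_1}\le e^{14L}.$$

The last bound gives the running time. Put $\mu=(n-n_1)p\ge90L$.

Fix $i$ with $\mathbf g_i\ne\mathbf 0$. Its line can be missed in three ways.

- Node $i$ is active in fewer than $k$ of the first $n_1$ samples. The mean is at least $8L$, so a Chernoff bound gives probability at most $e^{-L}$.
- The first $k$ samples in which it is active do not intersect exactly in its line. By Lemma B.2 this has probability at most $de^{-2L}\le e^{-L}$.
- It is active in fewer than $\mu/2$ of the remaining samples. This has probability at most $e^{-\mu/8}\le e^{-L}$.

Now condition on the first $n_1$ supports. There are at most $e^{14L}$ false candidates. By Lemma B.3, each lies in a later subspace with probability at most $p/8$, independently over the samples. A Chernoff bound shows that it is returned with probability at most $(e/4)^{\mu/2}\le e^{-15L}$.

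The total failure probability is at most $\epsilon/2+(3d+1)e^{-L}\le\epsilon/2+4p\epsilon\le\epsilon$. □

## C SAMPLES VERSUS PRECISION

Theorem 4.1 follows from three propositions. Throughout, we use the Gaussian model and put $Q=2^b$.

**Proposition C.1.** *Let $\gamma=p(1-p)/4$ and $P\ge\max(4+8b,\,8/\gamma)$. The estimator of Theorem 4.1 fails with probability at most*

$$2d^2e^{-\gamma^2n/2}+d\,(2eQd/s)^s\,2^{-\gamma nP/8}.$$

*Proof.* Call $\mathbf w$ *admissible* if it is a column of $\mathbf I-\mathbf A'$ for some $\mathbf A'\in\mathcal D(d,s,b)$. There are at most $d(2eQd/s)^s$ admissible vectors. The *cost* of $\mathbf w$ is the number of entries of $\mathbf X\mathbf w$ that exceed $\sqrt\sigma$ in absolute value. The columns of $\mathbf I-\mathbf A$ are *true*, and an admissible vector is *false* if it is parallel to none of them.

We first bound the cost of the true columns. By Chebyshev's inequality, an entry of $\mathbf C+\mathbf N_f$ exceeds $\sqrt\sigma$ in absolute value with probability at most $p+\sigma\le p+\gamma/2$. For $i\ne j$, a sample belongs to $R_i\cup R_j$ with probability $p+4\gamma$. By Hoeffding's inequality, except with probability $2d^2e^{-\gamma^2n/2}$, every true column costs at most $(p+\gamma)n$ and every such union has at least $(p+3\gamma)n$ elements.

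Next let $\mathbf w$ be false and put $\mathbf z=\mathbf F\mathbf w$, so that $\mathbf X\mathbf w=(\mathbf C+\mathbf N_f)\mathbf z$. Since $\mathbf w=(\mathbf I-\mathbf A)\mathbf z$, the vector $\mathbf z$ has at least two nonzero entries. Let $i<j$ be the last two such positions. Triangularity gives

$$z_j=w_j,\qquad z_i=w_i+a_{ij}z_j.$$

Both are nonzero multiples of $Q^{-2}$.

Given the supports, the rows are independent. Each row $r\in R_i\cup R_j$ has $|(\mathbf X\mathbf w)_r|\le\sqrt\sigma$ with probability at most $2Q^2\sqrt\sigma\le2^{-P/4}$. The probability that this happens in $\gamma n$ or more of these rows is at most $2^n2^{-\gamma nP/4}\le2^{-\gamma nP/8}$. Outside the stated failure probability, every false vector therefore costs more than $(p+2\gamma)n$, and hence more than every true column.

All admissible vectors have maximum norm one. So one that is not false equals a true column up to sign and has the same cost. The columns of $\mathbf I-\mathbf A'$ are independent, so no true column is used twice. A minimizer must therefore consist of the true columns up to signs and order. Its unit diagonal then forces $\mathbf A'=\mathbf A$, as in Proposition A.3. □

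**Proposition C.2.** *For every $P$, recovery on $\mathcal D(d,s,b)$ with probability $2/3$ requires*

$$n\,(P+1+\log s)+1\ge\tfrac13\,s\,\big(b+\log(2d/s)\big).$$

*Proof.* Let $\mathbf A$ be uniform among the DAGs in the class in which node $d$ has exactly $s$ parents and there are no other edges. Their number $Z$ satisfies

$$\log Z=\log\Big[\tbinom{d-1}{s}(2Q)^s\Big]\ge s\Big(b+\log\frac{2(d-1)}s\Big)\ge\frac s2\Big(b+\log\frac{2d}s\Big).$$

The first $d-1$ columns of $\mathbf X$ and the last column of $\mathbf C$ are jointly independent of $\mathbf A$. Given them, sample $r$ reveals $\sum_ia_{id}X_{ri}$ with additive Gaussian noise of variance $\sigma^2$. This sum has second moment at most $2s^2$. The Gaussian channel bound gives

$$I(\mathbf A;\mathbf X)\le\tfrac n2\log(1+2s^2/\sigma^2)\le n(P+1+\log s).$$

Fano's inequality gives $\frac23\log Z\le I(\mathbf A;\mathbf X)+1$. □

**Proposition C.3.** *For every $P$, recovery on $\mathcal D(d,s,b)$ with probability $2/3$ requires $n=\Omega(\log d)$ as $d\to\infty$, with a constant depending only on $p$.*

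*Proof.* Form $\lfloor d/2\rfloor$ disjoint pairs of nodes. In each pair, independently, include an edge of weight one from the first node to the second with probability $1/2$.

With probability $(1-p)^2$, neither node of a pair is active in a given sample. The sample is then centered Gaussian on that pair, with covariance $\sigma^2\mathbf I$ if the edge is absent and $\sigma^2\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ if it is present. These two Gaussians have Hellinger affinity $2/\sqrt5$. So the two laws of one sample have affinity at least $\beta=2(1-p)^2/\sqrt5$.

By Le Cam's inequality, every test for the edge from $n$ samples errs with probability at least $\beta^{2n}/4$. The pairs are independent, so all edges are decided correctly with probability at most $\exp(-\lfloor d/2\rfloor\beta^{2n}/4)$. This is at least $2/3$ only if $n=\Omega(\log d)$. □

## D REDUCTION FROM SUBSET SUM

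We turn one subset sum instance into $n$ samples with few root causes. Each block of digits becomes a sample, and each number is spread over a group of nodes.

*Proof of Theorem 4.2.* **Digits.** Let $\alpha_{ri}$ be the $r$-th least significant digit of $\alpha_i$ in base $2^\lambda$, for $r\le n$. Draw independent uniform $\xi_{ri}\in[0,1)$ and put $u_{ri}=2^{-\lambda}(\alpha_{ri}+\xi_{ri})$. The $u_{ri}$ are independent and uniform on $[0,1)$. Each is within $2^{-\lambda}$ of the fractional part of $2^{-r\lambda}\alpha_i$. If $t_r$ denotes the fractional part of $2^{-r\lambda}t$, then

$$\sum_i\theta_iu_{ri}\equiv t_r+\delta_r\pmod 1,\qquad|\delta_r|\le m2^{-\lambda}. \tag{9}$$

**The DAG.** Choose disjoint groups $G_1,\dots,G_m\subseteq[d-1]$ of size $q$. Let $\mathbf A(\theta)$ have weight $\theta_i$ from each node of $G_i$ to node $d$, and no other edges.

Draw $\mathbf C$ and $\mathbf N_f$ from the Gaussian model. For $j<d$ we have $X_{rj}=C_{rj}+(\mathbf N_f)_{rj}$. Whenever $G_i$ has an active node in sample $r$, replace the value of its first active node by the unique number in $[0,1)$ for which

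$$\sum_{j\in G_i}X_{rj}\equiv u_{ri}\pmod 1. \tag{10}$$

Given the original $\mathbf C$ and $\mathbf N_f$, the new values are independent and uniform, because the $u_{ri}$ are. So the joint law of $\mathbf C$ and $\mathbf N_f$ is unchanged. The data $\mathbf X$ that they generate on $\mathbf A(\theta)$ follow the Gaussian model exactly, and we know all columns except the last.

**The last column.** Except with probability $nm(1-p)^q\le1/100$, every group has an active node in every sample. Then (9) and (10) give integers $h_r$ with

$$X_{rd}=h_r+t_r+\delta_r+C_{rd}+(\mathbf N_f)_{rd}. \tag{11}$$

By Markov's inequality, $\sum_r\sum_{j<d}|X_{rj}|\le200nd$ except with probability $1/100$. In that case $|h_r|\le200nd+2$ for all $r$.

We try all $(nd)^{O(n)}$ integer vectors $(h_r)$ in this range. For each, we fill the last column using (11) with $\delta_r$ omitted, and run the learner. We read a subset off its output and check whether the sum is $t$.

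The Gaussians $(\mathbf N_f)_{rd}$ are independent of the other columns and of the other terms in (11). For the correct $(h_r)$, omitting the $\delta_r$ thus changes the law of the data in total variation by at most $nm2^{-\lambda}/\sigma\le1/100$.

Finally, the learner reads at most $T$ bits of each entry, and each entry has density at most $1/\sigma$. Carrying out the simulation to $O(T+\lambda)$ bits therefore changes what it reads with probability at most $1/100$.

The run with the correct $(h_r)$ returns $\mathbf A(\theta)$, and hence $\theta$, with probability at least $2/3-4/100>1/2$. □
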